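\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\vv{{\hat \nu}}
\def\vg{{\bar \nu}}
\def\KK{{\cal K}}
\def\EE{\mathbb{E}}
\def\Reg{\mathrm{Reg}}
\def\Neg{\mathrm{Neg}}
\def\df{\mathrm{def}}

\title{Counting regularizable graphs and graphs with a perfect matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many graphs have a perfect matching, and how many can be made regular by weighting their edges? We answer both questions exactly for general, not necessarily bipartite, graphs. We give recurrences that count the graphs with $n$ nodes and $m$ edges by matching number and by weak vulnerability, and that count factor-critical and regularizable graphs. They run in polynomial time for labelled graphs and in time $e^{O(\sqrt n)}$ for unlabelled graphs. For every fixed $k$, we also count in polynomial time the labelled graphs with a $k$-regular spanning subgraph. Finally, in any network whose edges fail independently, the probabilities of these properties can be computed with $2^{O(n)}$ arithmetic operations.
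\end{abstract}

\section{Introduction}

A network may contain a large group of mutually unrelated actors, the victims, whose contacts all lie in a smaller group, the executioners. Bozzo, Franceschet and Rinaldi \cite{BFR} measure the vulnerability of a network by the largest difference between the sizes of two such groups, and relate its sign to graph regularizability. They then ask how frequent regularizable and quasi-regularizable graphs are, and estimate the answer by sampling.

Behind their question there is a more basic one. A graph is quasi-regularizable when it has a fractional perfect matching. How many graphs have a perfect matching? The asymptotic side of this problem has been studied since Erd\H{o}s and R\'enyi \cite{ER}. On the exact side, we know of no earlier method for general graphs that is substantially faster than inspecting $2^{\Theta(n^2)}$ graphs. The difficulty is that a graph may have many perfect matchings, or many obstructions to one, and must be counted once.

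In this paper we solve both problems. We count the graphs with $n$ nodes and $m$ edges that have a given matching number, or a given weak vulnerability (the positive part of the vulnerability). We also count factor-critical and regularizable graphs. For labelled graphs the time is polynomial in $n$. For unlabelled graphs it is $e^{O(\sqrt n)}$, as in P\'olya's enumeration of all graphs. In particular, four short recurrences give the probability that the random graph $G(n,p)$ has a perfect matching in $O(n^4)$ arithmetic operations.

The method uses the canonical decompositions of matching theory in reverse. Summing over all possible decompositions counts every graph once, so the total is known. The resulting equation has several unknowns, one for each kind of indecomposable object. We separate them by a sign in one equation and by a parity in another.

We then turn to regularization with weights $0$ and $1$, that is, to regular spanning subgraphs. Here the pieces of the decomposition interact, since some edges between them belong to every solution. For each fixed $k$ we nevertheless count the labelled graphs with a $k$-factor in polynomial time.

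Section \ref{informal} describes three settings for our results. Section \ref{formal} contains the proofs; the main statements are Theorems \ref{main}, \ref{explicit} and \ref{factors}. Section \ref{numbers} reports the first values. Earlier work is discussed in Section \ref{related}, and open problems in Section \ref{conclusion}.

\section{Application domains} \label{informal}

The first domain is that of \emph{null models}. To decide whether an observed network is unusually vulnerable, one compares it with a uniformly random network having the same numbers of nodes and edges. Sampling says little about the tail of this distribution. The labelled counts give the tail exactly.

The second domain is \emph{reliability}. In the social support scenario of \cite{BFR}, a perfect matching gives each actor a partner. If each tie is available only with some probability, independently of the others, we would like to know the chance that everybody can still be paired. The obvious computation is exponential in the number of ties. Ours is exponential only in the number of actors.

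The third domain is the census of \emph{topologies}, in which the names of the actors are ignored. By Burnside's lemma, this requires counting the graphs preserved by a given permutation. We therefore work with a random graph that has a prescribed symmetry, which covers all three settings.

\section{Counting networks exactly} \label{formal}

Graphs are simple and need not be connected. For a set $T$ of nodes of a graph $H$, let $N(T)$ be the set of nodes with a neighbor in $T$, and let $v_H(T)=|T|-|N(T)|$. The \emph{vulnerability} $\vg_H$ is the maximum of $v_H$ over non-empty independent sets. The \emph{weak vulnerability} $\vv_H$ is its maximum over all sets. A graph is \emph{quasi-regularizable} (respectively, \emph{regularizable}) if its edges can be given non-negative (respectively, positive) integer weights with the same positive sum at each node. We use the following known facts \cite{Berge,BFR,LP}.

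\begin{itemize}
\item[(F1)] The function $v_H$ is supermodular, so its maximizers are closed under union and intersection. Moreover $v_H(T\setminus N(T))\ge v_H(T)$, and hence $\vv_H=\max(\vg_H,0)$.
\item[(F2)] $H$ is quasi-regularizable if and only if $\vv_H=0$, if and only if its nodes can be covered by disjoint edges and odd cycles.
\item[(F3)] $H$ is regularizable if and only if each component either has negative vulnerability or is \emph{elementary bipartite}. The latter means that its sides $S$ and $N(S)$ have equal size and $|N(Y)|>|Y|$ for all $\emptyset\ne Y\subsetneq S$.
\end{itemize}

The \emph{deficiency} $\df(H)$ is the number of nodes missed by a maximum matching. A non-empty graph $H$ is \emph{factor-critical} if $H-y$ has a perfect matching for every node $y$. Such a graph is connected and has odd order. By convention, the graph without nodes has a perfect matching, is regularizable and has negative vulnerability.

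Let $\pi$ be a permutation of a set $V$ of $n$ nodes. It acts on the unordered pairs of nodes. We form a random graph $G$ by including each orbit $o$ of pairs, as a whole, with probability $p_o$, independently of the other orbits. Thus $\pi$ is an automorphism of $G$. On a first reading one may take $\pi$ to be the identity.

We write $q(X,Y)$ for the probability that no edge joins the disjoint sets $X$ and $Y$, and $q(X)$ for the probability that $X$ is independent. In sums over partitions, the parts are ordered, possibly empty, and invariant under $\pi$. The edge sets inside the parts and between pairs of parts are then mutually independent. Finally, $M(W)$, $F(W)$, $Q(W)$, $\Reg(W)$ and $\Neg(W)$ are the probabilities that $G[W]$ has a perfect matching, is factor-critical, is quasi-regularizable, is regularizable and has negative vulnerability, respectively.

\subsection{Counting victims and executioners}

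Consider a bipartite graph with sides $L$ (the victims) and $A$ (the executioners). Its \emph{balance} is $|L|-|A|$. We call the graph
\begin{itemize}
\item \emph{positive} if $|N(X)|>|X|$ for all non-empty $X\subseteq A$;
\item \emph{neutral} if it has a perfect matching;
\item \emph{negative} if $|N(Y)|>|Y|$ for all non-empty $Y\subseteq L$.
\end{itemize}
The graph without nodes has all three types. Any other graph of one of these types has positive, null or negative balance, respectively. The next lemma is the coarse Dulmage--Mendelsohn decomposition \cite{DM}. We include a proof because we need its uniqueness in this precise form.

\begin{lemma} \label{dm}
A bipartite graph has exactly one pair of partitions $L=L_1\sqcup L_2\sqcup L_3$ and $A=A_1\sqcup A_2\sqcup A_3$ such that no edge joins $L_i$ to $A_j$ for $i<j$, and $(L_1,A_1)$, $(L_2,A_2)$, $(L_3,A_3)$ induce a positive, a neutral and a negative graph, respectively.

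Deleting $y\in L$ leaves a graph with a perfect matching if and only if the third part is empty, the first has balance $1$, and $y\in L_1$.
\end{lemma}
\begin{proof}
Let $L_1$ be the smallest and $L_1\cup L_2$ the largest maximizer of the supermodular function $v(Y)=|Y|-|N(Y)|$ on the subsets of $L$. Put $A_1=N(L_1)$ and $A_2=N(L_2)\setminus A_1$. If a non-empty $X\subseteq A_1$ had at most $|X|$ neighbors in $L_1$, deleting them would give a smaller maximizer. So the first part is positive. For $Y\subseteq L_2$ we have
$$|Y|-|N(Y)\cap A_2|=v(L_1\cup Y)-v(L_1)\le0,$$
with equality for $Y=L_2$. By Hall's theorem the second part is neutral. Adding a non-empty subset of $L_3$ to $L_1\cup L_2$ strictly decreases $v$, so the third part is negative.

Conversely, take partitions as in the statement. Then $N(L_1)=A_1$ and $N(L_1\cup L_2)=A_1\cup A_2$, so $v$ equals $|L_1|-|A_1|$ on both sets. For any $Y\subseteq L$, writing $Y_i=Y\cap L_i$,
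$$v(Y)\le\sum_{i=1}^3\big(|Y_i|-|N(Y_i)\cap A_i|\big).$$
The second summand is at most $0$, and the third is negative unless $Y_3=\emptyset$. The first is less than $|L_1|-|A_1|$ unless $Y_1=L_1$. This is clear if $A_1\setminus N(Y_1)$ is empty, and otherwise follows from positivity applied to that set. Hence $L_1$ and $L_1\cup L_2$ are the extreme maximizers, which proves uniqueness.

If deleting $y$ leaves a perfect matching, then $N(L)=A$, $v(L)=1$, and $v(Y)\le1$ with equality only if $y\in Y$. This gives the three stated conditions. Conversely, under these conditions Hall's theorem matches $A_1$ with $L_1\setminus\{y\}$, and the second part has a perfect matching.
\end{proof}

In general graphs a victim may be a whole group of actors. Let $\KK$ be either the class of one-node graphs or the class of factor-critical graphs. A pair $(D,A)$ of disjoint node sets is \emph{admissible} if all components of $G[D]$ lie in $\KK$. Let $\Gamma(D,A)$ be the bipartite graph whose victims are these components and whose executioners are the nodes of $A$, with adjacency inherited from $G$. An admissible pair takes its balance and type from $\Gamma(D,A)$. Edges inside $A$ play no role.

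Let $c(D)$ be the number of components of $G[D]$. We define the following Laurent polynomials in a variable $z$:
\begin{align*}
C(D)&=\EE\big[z^{c(D)}\,\mathbf 1\{\text{all components of $G[D]$ lie in }\KK\}\big],\\
P^+(D,A)&=\EE\big[z^{c(D)-|A|}\,\mathbf 1\{(D,A)\text{ is admissible and positive}\}\big].
\end{align*}
We define $P^0$ and $P^-$ in the same way for neutral and negative pairs.

\begin{proposition} \label{split}
For disjoint invariant sets $D$ and $A$,
\begin{multline} \label{eq:split}
z^{-|A|}C(D)=\sum_{\substack{D=D_1\sqcup D_2\sqcup D_3\\A=A_1\sqcup A_2\sqcup A_3}}
P^+(D_1,A_1)\,P^0(D_2,A_2)\,P^-(D_3,A_3)\\
\times q(D_1,D_2\cup D_3\cup A_2\cup A_3)\,q(D_2,D_3\cup A_3).
\end{multline}
This identity determines $P^+(D,A)$, $P^0(D,A)$ and $P^-(D,A)$ from $C(D)$ and the values on smaller pairs.
\end{proposition}
\begin{proof}
Apply Lemma \ref{dm} to $\Gamma(D,A)$, and let $D_i$ be the union of the components in $L_i$. By uniqueness, all parts are invariant. Given partitions arise exactly when the five independent events described by the five factors occur, and balances add. This proves (\ref{eq:split}).

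On the empty pair the three polynomials equal $1$. Otherwise, the terms in which one part is everything sum to $P^+(D,A)+P^0(D,A)+P^-(D,A)$, and all other terms involve smaller pairs. The three unknowns contain only positive, null and negative powers of $z$, respectively. So they can be read from their sum.
\end{proof}

\subsection{Determining the laws of weak vulnerability and deficiency}

The second item below is the Gallai--Edmonds structure theorem \cite[Section 3.2]{LP} together with its converse. The first is its known fractional counterpart; see \cite{BP}.

\begin{lemma} \label{ge}
Let $H$ be a graph on $W$. In each of the following cases there is exactly one partition $W=D\sqcup A\sqcup R$ such that no edge joins $D$ to $R$, the pair $(D,A)$ is admissible and positive, and $H[R]$ has the stated property.
\begin{enumerate}
\item $\KK$ is the class of one-node graphs and $H[R]$ is quasi-regularizable. The balance of $(D,A)$ is then $\vv_H$.
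\item $\KK$ is the class of factor-critical graphs and $H[R]$ has a perfect matching. The balance is then $\df(H)$, and $D$ is the set of nodes missed by some maximum matching.
\end{enumerate}
\end{lemma}
\begin{proof}
For item 1, let $D$ be the smallest maximizer of $v_H$, which is independent by (F1), and let $A=N(D)$. Positivity follows as in Lemma \ref{dm}. For $Y\subseteq R$ we have
\begin{equation} \label{eq:add}
v_H(D\cup Y)=v_H(D)+v_{H[R]}(Y),
\end{equation}
so $\vv_{H[R]}=0$. For uniqueness, consider the bipartite graph on two copies of $W$ in which adjacency is that of $H$. Any partition as in the statement yields the decomposition $(D,A)$, $(R,R)$, $(A,D)$ of this graph, whose middle part is neutral by Hall's theorem. By Lemma \ref{dm} there is only one such decomposition.

For item 2, existence is the Gallai--Edmonds theorem. Take any such partition. The components of $H[D]$ are odd, so every matching misses at least $c(D)-|A|$ nodes of $D$. Given $y\in D$, positivity allows us to match $A$ into distinct components other than that of $y$. This extends to a matching that misses exactly $c(D)-|A|$ nodes, one of which is $y$. If $D=\emptyset$, then $A=\emptyset$ and $H$ has a perfect matching. Thus the balance and $D$ are as stated, and $A=N(D)\setminus D$.
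\end{proof}

\begin{theorem} \label{laws}
For every invariant set $W$,
\begin{align}
\EE\,z^{\vv_{G[W]}}&=\sum_{W=D\sqcup A\sqcup R}P^+(D,A)\,q(D,R)\,Q(R),\label{eq:vul}\\
\EE\,z^{\df(G[W])}&=\sum_{W=D\sqcup A\sqcup R}P^+(D,A)\,q(D,R)\,M(R),\label{eq:def}
\end{align}
where $\KK$ consists of the one-node graphs in (\ref{eq:vul}) and of the factor-critical graphs in (\ref{eq:def}). In the first case $C(W)=q(W)z^{|W|}$. In the second case, for any fixed $y\in W$,
\begin{equation} \label{eq:comp}
C(W)=\sum_K z^{\ell}\,F(K)\,q(K,W\setminus K)\,C(W\setminus O).
\end{equation}
Here $K$ ranges over the subsets of $W$ containing $y$ whose distinct images $K,\pi K,\dots,\pi^{\ell-1}K$ are pairwise disjoint, and $O$ is the union of these images. Together with (\ref{eq:split}), these identities determine $Q$, $M$, $F$ and both laws.
\end{theorem}
\begin{proof}
The partitions of Lemma \ref{ge} are unique, hence invariant. Summing over them gives (\ref{eq:vul}) and (\ref{eq:def}). Identity (\ref{eq:comp}) is obtained by summing over the component $K$ of $y$. Its three events concern disjoint sets of orbits of pairs. Note that $G[K]$ is again a random graph of our kind, with permutation $\pi^\ell|_K$.

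For the last claim we use induction on $|W|$, over all models at once. Let $W\ne\emptyset$. At $z=1$ the left sides of (\ref{eq:vul}) and (\ref{eq:def}) equal $1$. In the first case $C$ is explicit, so Proposition \ref{split} gives every $P^+$. The only unknown in (\ref{eq:vul}) at $z=1$ is then $Q(W)$.

In the second case, Proposition \ref{split} gives $P^+(D,A)$ whenever $D\ne W$. By (\ref{eq:comp}), the remaining polynomial $P^+(W,\emptyset)=C(W)$ is $zF(W)$ plus known terms. Hence (\ref{eq:def}) at $z=1$ determines $F(W)+M(W)$. But $F(W)=0$ if $|W|$ is even, and $M(W)=0$ if $|W|$ is odd. So both are determined, and then so are $C(W)$ and the right sides of (\ref{eq:vul}) and (\ref{eq:def}).
\end{proof}

\subsection{Counting regularizable networks}

In this section $\KK$ is the class of one-node graphs. In a quasi-regularizable graph, call an independent set $S$ \emph{tight} if $|N(S)|=|S|$. An \emph{atom} is a minimal non-empty tight set. Distinct atoms are disjoint by (F1). A tight set $S$ is \emph{closed} if $N(N(S))\subseteq S$, and \emph{open} otherwise.

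\begin{lemma} \label{atoms}
Let $H$ be quasi-regularizable. If $H$ is regularizable, all its tight sets are closed. Otherwise it has an open atom. No edge joins an open atom to another atom.
\end{lemma}
\begin{proof}
In a regularization, a tight set $S$ and the set $N(S)$ carry the same total weight. So every edge at $N(S)$ ends in $S$. Conversely, suppose all atoms are closed. Then a component containing an atom is elementary bipartite, and the other components have negative vulnerability. By (F3), $H$ is regularizable.

Now let an edge join the atoms $S$ and $S'$, and put $Y=S\cup S'$. By (F1), the set $S\setminus N(S')=S\cap(Y\setminus N(Y))$ is tight. It is a proper subset of $S$, so it is empty. Thus $S\subseteq N(S')$, and likewise $S'\subseteq N(S)$. Comparing sizes gives $N(S)=S'$ and $N(S')=S$, so both atoms are closed.
\end{proof}

For an admissible neutral pair $(S,T)$, the atoms of $\Gamma(S,T)$ are the minimal non-empty $Y\subseteq S$ with exactly $|Y|$ neighbors in $T$. They are again disjoint. For invariant $S$ and $T$, put $\mu(S,T)=(-1)^t$ if the pair is admissible and neutral and its atoms cover $S$ and form $t$ orbits under $\pi$. In all other cases put $\mu(S,T)=0$. Let $J(S,T)=\EE\,\mu(S,T)$, so that $J(\emptyset,\emptyset)=1$.

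\begin{theorem} \label{reg}
The values of $J$ and $\Reg$ are determined by
\begin{equation} \label{eq:J}
\sum_{\substack{S=S_1\sqcup S_2\\T=T_1\sqcup T_2}}J(S_1,T_1)\,q(S_1,S_2\cup T_2)\,P^0(S_2,T_2)=0\qquad(S\cup T\ne\emptyset)
\end{equation}
and
\begin{multline} \label{eq:reg}
\sum_{W=S\sqcup T\sqcup R}J(S,T)\,q(S,R)\,Q(R)\\
=\sum_{W=S\sqcup T\sqcup R}J(S,T)\,q(T)\,q(S\cup T,R)\,\Reg(R).
\end{multline}
If $\pi$ is the identity and $Z(W)$ denotes either side of (\ref{eq:reg}), then $\Neg$ is determined by $\Neg(\emptyset)=1$ and
\begin{equation} \label{eq:neg}
\sum_{W=X\sqcup Y}q(X,Y)\,\Neg(X)\,\Neg(Y)=\sum_{W=X\sqcup Y}q(X,Y)\,Z(X)\,\Reg(Y).
\end{equation}
\end{theorem}
\begin{proof}
Each term is the expectation of a product of independent random variables. So it is enough to check each identity for a fixed graph, with indicators in place of probabilities and $\mu$ in place of $J$.

A term of (\ref{eq:J}) is non-zero exactly when $(S,T)$ is admissible and neutral, $S_1$ is a union of orbits of atoms, and $T_1$ is its neighborhood in $T$. In that case there is at least one orbit of atoms, so the signs cancel.

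Let $H=G[W]$. A term on the left of (\ref{eq:reg}) is non-zero exactly when $H$ is quasi-regularizable, $S$ is an independent union of orbits of atoms of $H$, and $T=N(S)$. Necessity follows from (F2). Sufficiency follows from Hall's theorem and from (\ref{eq:add}) with $S$ in place of $D$.

Suppose $H$ is not regularizable. If it is not quasi-regularizable, all terms on the left vanish. Otherwise, by Lemma \ref{atoms}, adding or removing the orbit of a fixed open atom is a sign-reversing involution on the non-zero terms. So the left side is $0$. In a non-zero term on the right, the neighborhoods of the atoms of $\Gamma(S,T)$ would partition $T$, since they cover $T$ and their sizes sum to $|T|$. Then $H$ would be a disjoint union of elementary bipartite graphs and a regularizable graph, a contradiction. So the right side is $0$ too.

If $H$ is regularizable, all its tight sets are closed, and the two sides agree term by term. This proves (\ref{eq:reg}).

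Let $\pi$ be the identity and let $H$ be regularizable with $b$ bipartite components. Its atoms are the sides of these components, and $S$ contains at most one side of each. The signed sum in (\ref{eq:reg}) is therefore $(1-2)^b$. It follows that both sides of (\ref{eq:neg}) equal $2^{c(W)}$ when $H$ is regularizable with $b=0$, and vanish otherwise.

Finally, $J(S,T)$ occurs with coefficient $1$ in (\ref{eq:J}), $\Reg(W)$ with coefficient $1$ in (\ref{eq:reg}), and $\Neg(W)$ with coefficient $2$ in (\ref{eq:neg}) for $W\ne\emptyset$. The other values of these functions in the respective identities concern smaller sets.
\end{proof}

\subsection{Computing the counts}

We can now state our first main result. It covers graphs with a perfect matching (deficiency $0$) and quasi-regularizable graphs (weak vulnerability $0$).

\begin{theorem} \label{main}
Consider any of the following properties: having a given matching number, having a given weak vulnerability, being factor-critical, being regularizable.
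\begin{enumerate}
\item The labelled graphs with $n$ nodes, $m$ edges and the property can be counted in time polynomial in $n$.
\item The unlabelled ones can be counted in time $e^{O(\sqrt n)}$.
\item If the edges on $n$ nodes are present independently, with arbitrary probabilities, the probability of the property can be computed with $7^nn^{O(1)}$ arithmetic operations.
\end{enumerate}
Items 1 and 3 also hold for the property of having negative vulnerability.
\end{theorem}
\begin{proof}
We evaluate the recurrences of Proposition \ref{split} and Theorems \ref{laws} and \ref{reg}. Every Laurent polynomial involved has $O(n)$ coefficients. When $\pi$ is the identity, a term of a recurrence is specified by at most six disjoint sets. Hence there are $O(7^n)$ terms in all, which proves item 3.

For the other items, take a positive integer $w$ and set $p_o=w^{|o|}/(1+w^{|o|})$. An invariant graph with $m$ edges has probability $w^m/\prod_o(1+w^{|o|})$. So the probability of the property, multiplied by this denominator, is the generating polynomial by edges of the invariant graphs with the property. We recover it by interpolation from $w=1,\dots,\binom n2+1$. Every stored coefficient is the expectation of a variable with values in $\{0,\pm1\}$. It is therefore a rational number with polynomially many digits.

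If $\pi$ is the identity, all quantities depend only on the sizes of the sets. Collecting equal terms with multinomial coefficients leaves $O(n^6)$ terms. This proves item 1.

For general $\pi$, the quantities depend only on $w$ and on the cycle types of $\pi$ on the sets. There are $e^{O(\sqrt n)}$ six-tuples of integer partitions of size at most $n$, and equal terms are again collected with multinomial coefficients.

Only (\ref{eq:comp}) involves sets that are not invariant. There we group the sets $K$ by $O$ and $\ell$. If $O$ consists of $t$ cycles, there are $\ell^{t-1}$ such sets when $\ell$ divides all the cycle lengths, and none otherwise. They differ by rotations of the cycles, so they give equal terms. The graph $G[K]$ follows the same model, with the cycle lengths of $O$ divided by $\ell$ and with $w^\ell$ in place of $w$. As $\ell|K|\le|W|$, only the parameters $w^j$ with $j\le n$ occur in the whole recursion.

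Thus the invariant graphs with the property are counted in time $e^{O(\sqrt n)}$ for all cycle types. Burnside's lemma gives item 2.
\end{proof}

For perfect matchings, an exponent linear in $n$ in item 3 is probably unavoidable. If each edge of a given graph survives with probability $p$, the coefficient of $p^{n/2}$ in $M(V)$ is its number of perfect matchings. Under the counting exponential time hypothesis, this number cannot be computed in time $2^{o(n)}$ \cite{Cur}.

If only $M$, $F$ and $Q$ are needed, marking a node gives much shorter recurrences. Let $G=G(n,p)$, write $q=1-p$, and let $M_n$ and $Q_n$ be the values of $M$ and $Q$ on $n$ nodes. For $|D|=d$ and $|A|=a$, let $P_{d,a}=P^0(D,A)$, and let $U_{d,a}$ be the coefficient of $z$ in $P^+(D,A)$. Thus $M_0=Q_0=P_{0,0}=1$, and $P_{d,0}=0$ for $d\ge1$. In all sums below $i\ge1$ and $j,r\ge0$. For a sequence $X$ put
\begin{align*}
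\alpha_n(X)&=\sum_{i+j+r=n-1}\frac{(n-1)!}{i!\,j!\,r!}\,(1-q^i)\,q^{ir}\,U_{i,j}\,X_r,\\
\beta_n(X)&=\sum_{i+j+r=n}\frac{(n-1)!}{(i-1)!\,j!\,r!}\,q^{ir}\,U_{i,j}\,X_r.
\end{align*}

\begin{theorem} \label{explicit}
For either class $\KK$ and for $a\ge1$,
\begin{equation} \label{eq:P}
P_{d,a}=\sum_{i,j}\binom di\binom{a-1}j(1-q^i)\,q^{i(d+a-1-i-j)}\,U_{i,j}\,P_{d-i,a-1-j},
\end{equation}
and, if $d\ge1$,
\begin{multline} \label{eq:U}
\sum_i\binom{d-1}{i-1}q^{i(d-i)}\,U_{i,0}\,P_{d-i,a}\\
=\sum_{i,j}\binom{d-1}{i-1}\binom aj q^{i(d+a-i-j)}\,U_{i,j}\,P_{d-i,a-j}.
\end{multline}
For the factor-critical class, $U_{n,0}$ is the probability that $G(n,p)$ is factor-critical, and
\begin{equation} \label{eq:M}
M_n=\alpha_n(M),\qquad M_{n-1}=\beta_n(M)\qquad(n\ge1).
\end{equation}
For the one-node class, $U_{1,0}=1$, $U_{n,0}=0$ for $n>1$, and
\begin{equation} \label{eq:Q}
Q_n=Q_{n-1}+\alpha_n(Q)-\beta_n(Q)\qquad(n\ge1).
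\end{equation}
These recurrences give $M_n$ in $O(n^4)$ and $Q_n$ in $O(n^2)$ arithmetic operations.
\end{theorem}
\begin{proof}
Fix $x\in A$. By Lemma \ref{dm}, $\Gamma(D,A)$ has a perfect matching exactly when the decomposition of $\Gamma(D,A)-x$ has an empty third part and a first part of balance $1$ containing a neighbor of $x$. This gives (\ref{eq:P}). Next fix $y\in D$. Both sides of (\ref{eq:U}) are the probability that $(D,A)$ is admissible and that deleting the component of $y$ from $\Gamma(D,A)$ leaves a perfect matching. The left side sums over this component, and the right side uses Lemma \ref{dm}.

Now let $y$ be a node of $G$. By item 2 of Lemma \ref{ge}, $G-y$ has a perfect matching exactly when $\df(G)=1$ and $y\in D$. In turn, $G$ has one exactly when $\df(G-y)=1$ and $y$ has a neighbor in the set $D$ of $G-y$. This gives (\ref{eq:M}).

For (\ref{eq:Q}) we use item 1 of the lemma. If $G$ is quasi-regularizable and $G-y$ is not, the set $D$ of $G-y$ satisfies $v_G(D)\le0<v_{G-y}(D)$. So $\vv_{G-y}=1$ and $y$ has a neighbor in $D$. If $G-y$ is quasi-regularizable and $G$ is not, the set $D$ of $G$ satisfies $v_{G-y}(D\setminus\{y\})\le0<v_G(D)$. So $\vv_G=1$ and $y\in D$. Both converses follow from (F2), because $A$ can be matched with $D$ minus any one node. The two events thus have probabilities $\alpha_n(Q)$ and $\beta_n(Q)$, whose difference is $Q_n-Q_{n-1}$.

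At stage $n$, (\ref{eq:P}) and (\ref{eq:U}) give $P_{d,a}$ and $U_{d,a}$ for $d+a=n$ and $a\ge1$. Then (\ref{eq:M}) gives $M_n$ and $U_{n,0}$, or (\ref{eq:Q}) gives $Q_n$. In all there are $O(n^2)$ sums of $O(n^2)$ terms. For the one-node class only $U_{a+1,a}$ and $P_{a,a}$ can be non-zero, which leaves $O(n)$ sums of $O(n)$ terms.
\end{proof}

\subsection{From perfect matchings to regular factors}

In this section $\pi$ is the identity. Given an integer \emph{demand} $f(u)$ at each node $u$, an \emph{$f$-factor} is a spanning subgraph with these degrees. A $k$-factor corresponds to the constant demand $k$. We write $e_u$ for the indicator function of $u$, and $d_X(u)$ for the number of neighbors of $u$ in $X$. We put $f(X)=\sum_{u\in X}f(u)$, and we restrict functions without changing their names.

A non-empty connected graph is \emph{$f$-critical} if it has an $(f+e_u)$-factor and an $(f-e_u)$-factor for every node $u$. Let $M(W,f)$ and $F(W,f)$ be the probabilities that $G[W]$ has an $f$-factor and that it is $f$-critical. For $f\ge0$ put
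$$W^\pm=\{u\in W: G[W]\text{ has an }(f\pm e_u)\text{-factor}\}.$$
We need the structure theorem of Lov\'asz \cite{L70,L72} (see also \cite[Section 10.2]{LP}) only when the least total degree error is $1$. In that case it reads as follows.

\begin{theorem}[Lov\'asz] \label{lovasz}
Suppose $W^+\cup W^-\ne\emptyset$. Let $A=W^+\setminus W^-$, $B=W^-\setminus W^+$ and $D=W^+\cap W^-$, and let $R$ be the rest of $W$. Then no edge joins $D$ to $R$, every component of $G[D]$ is $(f-d_B)$-critical, and
$$c(D)+\sum_{b\in B}\big(f(b)-d_{W\setminus A}(b)\big)-f(A)=1.$$
\end{theorem}

A demand may exceed the degree of its node $u$. Then $B=\{u\}$ and $A=D=\emptyset$, and the statement is immediate.

The bipartite graph of victims and executioners is now replaced by a flow network. A \emph{frame} $\Theta=(A,B,D,f)$ consists of three disjoint sets and a demand on their union. It is \emph{admissible} if every component of $G[D]$ is $(f-d_B)$-critical. Its \emph{points} are these components and the nodes of $A\cup B$. Each edge between $b\in B$ and $a\in A$ gives an arc $b\to a$. Each edge between a component $K$ and a node $u\in A\cup B$ gives an arc $K\to u$. The \emph{supplies} of the points are
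$$\sigma(K)=1,\qquad\sigma(b)=f(b)-d_D(b),\qquad\sigma(a)=-f(a).$$
A \emph{$\sigma$-flow} is a set of arcs whose out-degree minus in-degree is $\sigma$ at every point. For a set $X$ of points, let $\varepsilon(X)$ be $\sigma(X)$ minus the number of arcs leaving $X$. The function $\varepsilon$ is supermodular. By Gale's theorem \cite{Gale}, a $\sigma$-flow exists if and only if the total supply is $0$ and $\varepsilon(X)\le0$ for all $X$.

A point $x$ is \emph{free} if there is a $(\sigma-e_x)$-flow. A frame is \emph{balanced} if it is admissible and has a $\sigma$-flow. It is \emph{flexible} if it is non-empty and admissible and all its points are free. Let $P(\Theta)$ and $U(\Theta)$ be the probabilities of these two events. Neither event depends on the edges inside $A$ or inside $B$.

\begin{lemma} \label{outer}
Let $f\ge0$ and $W=A\sqcup B\sqcup D\sqcup R$ with $R\ne W$. Let $h$ be the degree function of the graph formed by the edges joining $B$ to $B\cup R$. Then $W^+=A\cup D$ and $W^-=B\cup D$ if and only if no edge joins $D$ to $R$, the frame $(A,B,D,f-h)$ is flexible, and $G[R]$ has an $(f-h)$-factor.
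\end{lemma}
\begin{proof}
Either side implies that no edge joins $D$ to $R$ and that the frame is admissible with total supply $1$. For the left side this is Theorem \ref{lovasz}. We therefore assume these three facts.

Let $H$ be a spanning subgraph of $G[W]$ with total error $\sum_u|\deg_H(u)-f(u)|=1$. Let $\delta(x)$ be the part of this error located at the point $x$. Let $\Phi$ consist of the arcs given by the edges of $H$ between $A$ and $B\cup D$, and by the edges \emph{not} in $H$ between $B$ and $D$. Put $\rho(x)=\sigma(x)-\mathrm{out}_\Phi(x)+\mathrm{in}_\Phi(x)$. These numbers sum to $1$. For $a\in A$ and $b\in B$,
$$\deg_H(a)-f(a)=\rho(a)+s(a),\qquad f(b)-\deg_H(b)=\rho(b)+s(b).$$
Here $s(a)$ counts the edges of $H$ from $a$ to $A\cup R$, and $s(b)$ counts the edges from $b$ to $B\cup R$ that are not in $H$. For a component $K$, criticality makes $(f-d_B)(K)$ odd. So $\delta(K)+\mathrm{out}_\Phi(K)$ is odd, and $\delta(K)\ge\rho(K)$.

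Hence $\delta\ge\rho$ at all points. As the total error is $1$, we get $\delta=\rho=e_x$ for a point $x$, while $s=0$ and there is no error in $R$. Thus $x$ is free and $H[R]$ is an $(f-h)$-factor. Moreover, the error is an excess if $x\in A$ and a defect if $x\in B$.

Conversely, take a $(\sigma-e_x)$-flow and an $(f-h)$-factor of $G[R]$. Add to this factor all edges joining $B$ to $B\cup R$, and the edges prescribed by the flow under the rule above. Each component $K\ne x$ sends exactly one arc, say from its node $u$. Complete $K$ with an $(f-d_B-e_u)$-factor if that arc ends in $A$, and with an $(f-d_B+e_u)$-factor if it ends in $B$. If $x$ is a component, it sends no arc, and we can complete it with either error at any of its nodes. We obtain a subgraph whose only error is one unit at $x$.

So $W^+\cup W^-$ is empty unless $G[R]$ has an $(f-h)$-factor. If it has one, $W^+$ and $W^-$ are the unions of the free points in $A\cup D$ and in $B\cup D$, respectively. The equivalence follows.
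\end{proof}

\begin{lemma} \label{inner}
Let $\Theta=(A,B,D,f)$ be a frame, and let $A=A_1\sqcup A_2$, $B=B_1\sqcup B_2$, $D=D_1\sqcup D_2$. Put $W_i=A_i\cup B_i\cup D_i$ and suppose $W_1\ne\emptyset$. Let $h$ be the degree function of the graph formed by the edges joining $B_1$ to $A_2\cup D_2$, and put $\Theta_i=(A_i,B_i,D_i,f-h)$. The following are equivalent:
\begin{enumerate}
\item $\Theta$ is admissible and the union of its free points is $W_1$;
\item no edge joins $D_1$ to $W_2$, $\Theta_1$ is flexible, and $\Theta_2$ is balanced.
\end{enumerate}
\end{lemma}
\begin{proof}
In both cases no edge joins $D_1$ to $D_2$, so $W_1$ is the union of a set $X$ of points. Suppose for a moment that no edge joins $D_1$ to $W_2$. Then $f-d_B=f-h-d_{B_i}$ on $D_i$, so $\Theta$ is admissible exactly when both $\Theta_i$ are. The arcs leaving $X$ are those from $B_1$ to $A_2$. The supplies of $\Theta_1$ and $\Theta_2$ are what remains of $\sigma$ after sending one unit along each of these arcs.

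Assume item 2. Combining flows of the two frames with the arcs leaving $X$ shows that all points of $X$ are free. Moreover, $\varepsilon(X)$ is the total supply of $\Theta_1$, which is $1$. So no point outside $X$ is free.

Assume item 1. By Gale's theorem, the maximum of $\varepsilon$ is $1$ and the free points are those lying in every maximizer. Supermodularity gives $\varepsilon(X)=1$. Hence every $(\sigma-e_x)$-flow with $x\in X$ uses all arcs leaving $X$ and none entering it. When $x$ is a component $K\subseteq D_1$, the flow uses no arc out of $K$. Therefore no edge joins $D_1$ to $W_2$. Restricting the flows to the two frames gives item 2.
\end{proof}

\begin{theorem} \label{factors}
Fix $k\ge1$. The labelled graphs with $n$ nodes, $m$ edges and a $k$-factor can be counted in time polynomial in $n$. For independent edges with arbitrary probabilities, and demands $0\le f\le k$, the probability that an $f$-factor exists can be computed with $2^{O(n)}$ arithmetic operations.
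\end{theorem}
\begin{proof}
Let $f\ge0$. By independence, the events in Lemmas \ref{outer} and \ref{inner} have probabilities
\begin{gather}
q(D,R)\sum_h\gamma(h)\,U(A,B,D,f-h)\,M(R,f-h),\label{eq:outer}\\
q(D_1,W_2)\sum_h\gamma(h)\,U(\Theta_1)\,P(\Theta_2),\label{eq:inner}
\end{gather}
where $\gamma$ always denotes the law of the relevant degree function $h$. Only $0\le h\le f$ contributes. Indeed, $M$, $F$ and $P$ vanish if some demand is negative. So does $U$ if the negative demand lies in $B\cup D$, and $h$ is zero on the set $A$ of each factor $U$.

For a node $u$ of a frame $\Theta$, let $\Pi_u(\Theta)$ be the probability that $\Theta$ is admissible and the point containing $u$ is free. Summing (\ref{eq:inner}) over the partitions with $u\in W_1$ gives
\begin{equation} \label{eq:Pi}
\Pi_u(\Theta)=U(\Theta)+\text{terms involving only frames with fewer nodes}.
\end{equation}
On the other hand, the definition of the supplies gives
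\begin{equation} \label{eq:AB}
\Pi_u(\Theta)=\begin{cases}P(A,B,D,f+e_u)&\text{if }u\in A,\\ P(A,B,D,f-e_u)&\text{if }u\in B.\end{cases}
\end{equation}
If $u\in D$, we sum over its component $K$, which sends no flow, and over the degree function $h$ of the edges between $K$ and $B$:
\begin{equation} \label{eq:D}
\Pi_u(\Theta)=\sum_{u\in K\subseteq D}q(K,D\setminus K)\sum_h\gamma(h)\,F(K,f-h)\,P(A,B,D\setminus K,f-h).
\end{equation}

We show that these identities determine everything. On the empty set $P=M=1$. Let $W\ne\emptyset$, and suppose all quantities are known on its proper subsets. We first treat the frames with $A\cup B\cup D=W$.

\begin{enumerate}
\item If $D=\emptyset$, we use induction on $f(W)$. When $B=\emptyset$ we have $U=0$. Otherwise (\ref{eq:Pi}) and (\ref{eq:AB}) with $u\in B$ give $U$ at demand $f$ from $P$ at demand $f-e_u$. When $f(A)=0$, the value of $P$ is $1$ if $f=0$ and $0$ if not. Otherwise choose $u\in A$ with $f(u)\ge1$. The same identities give $P$ at demand $f$ from $U$ at demand $f-e_u$.

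\item If $\emptyset\ne D\ne W$, then (\ref{eq:Pi}) and (\ref{eq:D}) give $U$ for every demand. When $f(A)>0$ we obtain $P$ as in step 1. When $f(A)=0$ and $B=\emptyset$, the total supply is positive and $P=0$. In the remaining case, choose $u\in B$ of largest demand. If $f(u)\ge n$, then $P=0$. Otherwise $P=\Pi_u(A,B,D,f+e_u)$, which is given by (\ref{eq:Pi}).

\item If $D=W$, then $P=0$ and $U=F(W,f)$. Sum (\ref{eq:outer}) over the partitions with $u\in B\cup D$, and then over those with $u\in A\cup D$. By steps 1 and 2 we get
\begin{align*}
M(W,f-e_u)&=F(W,f)+\text{known terms},\\
M(W,f+e_u)&=F(W,f)+\text{known terms}.
\end{align*}
Starting from $M(W,0)=1$, these equations determine $F(W,\cdot)$ and $M(W,\cdot)$ by induction on $f(W)$.
\end{enumerate}

It remains to bound the work. A demand is raised only in step 2, at a node of largest demand in $B$. So every quantity needed has all demands in $\{0,\dots,k\}$, except for at most one node of $B$, whose demand is at most $n$. Each value $\gamma(h)$ is computed by choosing a node, summing over its possible neighborhoods, deleting it, and lowering $h$ on its neighbors. For fixed $k$, all these recurrences have $2^{O(n)}$ terms in total.

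In $G(n,p)$, label each node by the sets to which it belongs and by its values of $f$ and $h$. Apart from the exceptional node, there are $O(k^2)$ labels. Every quantity and every term depends only on the number of nodes with each label, and on the label of the exceptional node. Collecting equal terms with multinomial coefficients leaves $n^{O(k^2)}$ terms. Interpolation, as in Theorem \ref{main}, gives the counts by edges.
\end{proof}

\section{Numerical analysis} \label{numbers}

Table \ref{values} lists the first labelled counts, summed over the number of edges. They were evaluated by hand from the decompositions of Section \ref{formal}, and no proof depends on them.

\begin{table}[h]
\begin{center}
\small
\begin{tabular}{lrrrrrr}
\textbf{nodes}&3&4&5&6&7&8\\ \hline
perfect matching&0&37&0&24823&0&243307169\\
factor-critical&1&0&233&0&957971&0\\
quasi-regularizable&1&37&383&24833&1444415&243355777\\
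regularizable&1&7&243&5733&966539&126102823\\
negative vulnerability&1&1&233&5318&961436&125705454\\ \hline
\end{tabular}
\end{center}
\caption{Numbers of labelled graphs with each property.}
\label{values}
\end{table}

The values admit several checks. On eight nodes, identity (\ref{eq:def}) gives $1$, $1044$, $247534$ and $24879708$ graphs with matching number $0$, $1$, $2$ and $3$. Adding the value $243307169$ obtained from (\ref{eq:M}) yields exactly $2^{28}$. On six nodes, the first and third rows differ by $10$, the number of labelled copies of two disjoint triangles. The seven regularizable graphs on four nodes are the three perfect matchings, the three $4$-cycles and the complete graph.

\section{Related literature} \label{related}

Matchings in random graphs have mainly been studied asymptotically. Erd\H{o}s and R\'enyi \cite{ER} found the threshold for a perfect matching. Karp and Sipser \cite{KS} proved a law of large numbers for the matching number at constant mean degree, and Glasgow, Kwan, Sah and Sawhney \cite{GKSS} proved the central limit theorem. Our results are exact for every $n$ and $p$. On polynomial time as the standard for solving an enumeration problem, see \cite{Klazar}.

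The closest exact work on general graphs that we know is by Linusson, Shareshian and Welker \cite{LSW}. They use the Gallai--Edmonds theorem to find the homotopy types of the complexes of graphs with bounded matching number and of graphs that are not factor-critical. The Euler characteristics of these complexes amount to evaluating the corresponding generating polynomials by edges at the single point $w=-1$. Theorem \ref{main} gives all the coefficients.

For bipartite graphs, Beniamini and Nisan \cite{BN} and Beniamini \cite{Ben} determined the multilinear polynomials that represent the existence of a perfect matching and its Boolean dual. Bipartite counts can be extracted from their formulas. Here such counts are only an ingredient, and we claim no novelty for them.

Several ideas in our proofs come from elsewhere. Solving for the indecomposable term of a known total is how Gilbert \cite{Gil} computes the probability of connectedness, and Buzacott \cite{Buz} uses the same idea for network reliability. The separation by sign in Proposition \ref{split} is in the spirit of the Harder--Narasimhan recursion for quiver representations \cite{Rei}. The cancellation over atoms in Theorem \ref{reg} follows Robinson's inclusion--exclusion over the sources of a digraph \cite{Rob}. A skew-symmetric version of that argument, which also leads to a square root as in (\ref{eq:neg}), counts satisfiable 2-SAT formulae \cite{DPR}. The passage to unlabelled graphs through cycle types is classical \cite{HP}.

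\section{Conclusion} \label{conclusion}

The frequencies of regularizable and quasi-regularizable graphs, estimated by sampling in \cite{BFR}, can be computed exactly in polynomial time. The same holds for the laws of the weak vulnerability and of the matching number of $G(n,p)$, and for the probability of a $k$-factor when $k$ is fixed.

Some problems remain open. We count the labelled graphs with negative vulnerability, but we do not separate the values $-1,-2,\dots$ from one another. Our treatment of $k$-factors marks a node, so it does not cover unlabelled graphs, and its exponent grows with $k$. Finally, we do not know whether matching covered graphs, the integral counterpart of regularizable graphs, can be counted in polynomial time.

\end{document}
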